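# The Exact Threshold for Oracle Efficiency in Isotropic Multi-Source Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source estimators are commonly compared with an oracle that knows which sources share the target mean. Jing et al. (2026) attain the oracle risk when the number of sources is bounded and the heterogeneous sources are well separated from the target. We determine how far any estimator can go without these two conditions, in the $p$-dimensional Gaussian mean model with a common sample size $n$, a common known covariance $\Sigma$, and loss matrix $\Sigma^{-1}$. Suppose that $m_0=o(p)$ of the $m-1$ sources have the target mean, the others have arbitrary means, and $p^{-1}\log\binom{m-1}{m_0}\to\gamma<\infty$. We prove that the minimax risk is asymptotic to
$$\frac pn\max\Big\{\frac1{m_0+1},\rho\Big\},\qquad\text{where }\rho\in[0,1)\text{ solves }(1-\rho)^{m_0}(1+m_0\rho)=e^{-2\gamma}.$$
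The oracle risk is therefore attainable exactly when $\gamma$ does not exceed an explicit constant, which is $\frac12\log\frac43$ for $m_0=1$ and $\frac12\log\frac e2$ for $m_0\to\infty$. The upper bound does not give an efficient algorithm. We also show that, for fixed $m_0$ and $m\to\infty$, the sequential estimator of Jing et al. has worst-case risk of order $m$ times the target-only risk, even under separation.

## 1 Introduction

A small target data set often comes with a large archive of source data sets, of which only a few describe the target population. If these homogeneous sources were known, pooling them with the target would reduce the variance without adding bias. In practice they must be found from the data, and a large archive contains many sources that resemble the target by chance. We ask how large the archive can be before this search has a first-order statistical cost.

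Jing, Chen, Duan, Wang and Zhang (2026) study $m$ Gaussian data sets of dimension $p$ and size of order $n$. Their estimator makes a James–Stein step toward one source at a time. It attains the oracle risk up to $o(p/n)$ when $m=O(1)$ and every heterogeneous source is at distance much larger than $\sqrt{p/n}$ from the target.

This result leaves three questions open. First, it is unclear whether the bound on $m$ is a limitation of the proof, of the algorithm, or of the statistical problem. Second, without separation the homogeneous sources cannot in general be identified, and it is unclear how much this matters for estimation. Third, once the oracle risk is out of reach, one would like to know which risk replaces it.

### 1.1 Main Contributions

We answer these questions in the isotropic model, where all data sets have the same size and covariance and the loss is the corresponding Mahalanobis norm.

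Our main result is the exact first-order minimax risk when the number $m_0$ of homogeneous sources is $o(p)$ and the number of candidate homogeneous sets is $e^{\gamma p+o(p)}$. Up to a critical value of $\gamma$, not knowing the homogeneous set costs nothing to first order, although no separation is assumed. Beyond it, every estimator loses an explicit factor. A single homogeneous source can be used with full efficiency among $(4/3)^{p/2}$ arbitrary ones, and the base $4/3$ cannot be increased.

The lower bound draws the heterogeneous means from a Gaussian distribution. The harder half is to show that no other arrangement is worse. The heterogeneous means may form clusters at many scales, and these clusters may be more conspicuous than the homogeneous set.

We also show that the sequential estimator does need a bounded number of sources. For fixed $m_0$ and any $m\to\infty$, its worst-case risk has order $mp/n$, and this order is reached by a well-separated configuration.

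### 1.2 Related Work

**Transfer learning.** The closest upper bounds, besides those of Jing et al. (2026), are due to Blanchard, Fermanian and Marienwald (2024). Their test-based estimator needs no separation and approaches an oracle bound up to $o(p/n)$ when $\log m=o(\sqrt p)$. Chakraborty and Maity (2026) study simultaneous adaptation to all bias levels, up to constants or logarithmic factors. For equal sample sizes they find it possible when $m=O(\sqrt p)$ and impossible when $m\gg p$. Hanneke and Xu (2026) prove impossibility results for classification. These works allow more general models or benchmarks than ours, and they do not identify the threshold or the limiting risk obtained here.

**Learning from untrusted data.** Our model combines the semi-verified setting of Charikar, Steinhardt and Valiant (2017) with mean-shift contamination (Diakonikolas et al., 2025). Chen et al. (2025) obtain accurate list-decodable estimates from sufficiently large samples. Here the inlier fraction vanishes, there is one verified observation, and the leading constant of the risk is the object of study.

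**Information-theoretic methods.** Our least favorable prior is a relative of the planted clustering model of Banks et al. (2018), who also derive impossibility of estimation from a small divergence. We bound that divergence by the conditional Jensen argument used in soft covering (Hou and Kramer, 2013). The upper bound borrows several known devices:

- mismatched estimation (Verdú, 2010) and progressive mixtures (Yang and Barron, 1999);
- predictive recursion (Newton, 2002);
- perturbation by side information (Montanari, 2008);
- entropy accounting in the spirit of area theorems (Méasson et al., 2008);
- amplification by reverse hypercontractivity (Liu et al., 2020).

Section 2 states the minimax theorem, Section 3 treats sequential shrinkage, and Section 4 concludes. All proofs are in the supplementary materials.

## 2 Minimax Risk with an Unknown Homogeneous Set

We observe independent data sets $\mathcal D_1,\dots,\mathcal D_m$, where $\mathcal D_j$ consists of $n$ independent draws from $\mathcal N(\theta_j^\star,\Sigma)$ in $\mathbb R^p$ and $\Sigma\succ0$ is known. The target is $\theta_1^\star$, and the loss matrix is $Q=\Sigma^{-1}$. Let $\Theta$ be the set of configurations in which $\theta_j^\star=\theta_1^\star$ for at least $m_0$ indices $j\ge2$. The other means are unrestricted. Define
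$$\mathcal R=\inf_{\widehat\theta}\sup_{\Theta}\mathbb E\|\widehat\theta-\theta_1^\star\|_Q^2,\qquad k=m_0+1.$$
The target-only risk is $p/n$. The oracle that pools the target with $m_0$ homogeneous sources has risk $p/(nk)$.

**Assumption 1.** As $p\to\infty$, we have $1\le m_0\le m-1$, $m_0=o(p)$, and $p^{-1}\log\binom{m-1}{m_0}\to\gamma\in[0,\infty)$.

For $0\le\rho<1$, let
$$\Psi_k(\rho)=-\tfrac12\log\big[(1-\rho)^{k-1}\{1+(k-1)\rho\}\big].$$
This function is convex and increases strictly from $0$ to $\infty$. Let $\rho_*=\Psi_k^{-1}(\gamma)$.

**Theorem 1.** *Under Assumption 1,*
$$\mathcal R=\{1+o(1)\}\,\frac pn\,\max\Big\{\frac1k,\ \rho_*\Big\}.$$
*If $m_0$ is bounded, the same formula holds when the equalities defining $\Theta$ are relaxed to $\|\theta_j^\star-\theta_1^\star\|_Q^2\le\epsilon_p\,p/n$, for any given sequence $\epsilon_p\to0$.*

The second term has a simple interpretation. Suppose the distinct means are drawn independently from a Gaussian prior under which two homogeneous sample means have correlation $\rho$. The Kullback–Leibler divergence between a homogeneous $k$-tuple and an independent one is then $p\Psi_k(\rho)$. When this is smaller than $\log\binom{m-1}{m_0}$, the homogeneous tuple is lost among chance tuples. The target can then only be shrunk toward the prior mean, with risk $\rho p/n$.

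The two terms in Theorem 1 combine through a maximum. In particular, the search has no first-order cost over a whole interval of positive $\gamma$.

**Corollary 1.** *Suppose Assumption 1 holds and $k$ is either fixed or tends to infinity. Then $\mathcal R\sim p/(nk)$ if and only if $\gamma\le\gamma_k$, where*
$$\gamma_k=-\tfrac12\log\Big[\Big(1-\frac1k\Big)^{k-1}\Big(2-\frac1k\Big)\Big],\qquad\gamma_\infty=\frac{1-\log2}{2}.$$
*If $k\to\infty$, the ratio of $\mathcal R$ to the oracle risk tends to $\max\{1,x\}$, where $x\ge0$ solves $x-\log(1+x)=2\gamma$.*

| $m_0$ | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|
| Critical $\gamma$ | 0.1438 | 0.1501 | 0.1524 | 0.1534 |

**Remark 1.** For $m_0=1$, Theorem 1 reads $\mathcal R\sim(p/n)\max\{1/2,(1-m^{-2/p})^{1/2}\}$. The transition also occurs with polynomially many sources. If $m\sim p^b$ with $b>1$ and $m_0\sim\kappa p/\log p$, the oracle risk is attainable exactly when $\kappa(b-1)\le(1-\log2)/2$.

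Knowledge of $m_0$ is not essential.

**Corollary 2.** *For every $\delta>0$ there is an estimator, not depending on $m_0$, whose maximum risk over $\Theta$ is at most $\{1+\delta+o(1)\}\mathcal R$ along every sequence satisfying Assumption 1.*

## 3 Sequential Shrinkage with Many Sources

We next examine Algorithm 1 of Jing et al. (2026). Standardize the sample means to have identity covariance, and let $p>3$. The working covariance is then $vI_p$, and the priority score decreases strictly with the distance from a source to the current estimate.

The algorithm therefore starts at the target with $v=1$ and repeatedly takes the nearest unused source $Y$. It updates
$$\tau=\min\Big\{\frac v{1+v},\frac{(p-1)v}{\|Y-\widehat\theta\|^2}\Big\},\qquad\widehat\theta\leftarrow\widehat\theta+\tau(Y-\widehat\theta),\qquad v\leftarrow(1-\tau)^2v+\tau^2.\tag{1}$$

**Theorem 2.** *In the model of Section 2, fix $m_0\ge1$ and let $p,m\to\infty$ at arbitrary rates. Then, with constants depending only on $m_0$,*
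$$\sup_\Theta\mathbb E\|\widehat\theta_{\rm seq}-\theta_1^\star\|_Q^2\asymp\frac{mp}n.$$
*This order is attained when all heterogeneous sources share one mean, at a distance of order $\sqrt{mp/n}$ from the target.*

The example satisfies the separation assumption of Jing et al., and their effective-dimension ratio equals $p$ at every step taken by the algorithm. Each heterogeneous update is small, but the updates point in the same direction and their biases add. Thus the condition $m=O(1)$ cannot be weakened for this algorithm, while Theorem 1 shows that the statistical problem tolerates exponentially many sources.

## 4 Conclusion

In the isotropic model with $m_0=o(p)$, the oracle risk can be attained without separation up to an explicit exponential number of candidate homogeneous sets. At larger exponential rates, a Gaussian population of heterogeneous means is asymptotically least favorable.

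Our upper bound uses the minimax theorem and gives no practical procedure. Efficient estimation up to the threshold remains open, as do the exact constants for unequal sample sizes, unequal covariances and general $Q$.

# Supplementary Materials

## A Technical Proofs

### A.1 Notation and Standard Tools

Multiply each sample mean by $\sqrt n\,\Sigma^{-1/2}$. We then observe a target $X\sim\mathcal N(\theta,I_p)$ and $M=m-1$ sources $Y_j\sim\mathcal N(\mu_j,I_p)$, with squared Euclidean loss and minimax risk $R=n\mathcal R$. Write
$$r=m_0,\qquad\alpha=r/M,\qquad L=\log(1/\alpha),\qquad a=p/r.$$
Each configuration carries a designated set $S$ of $r$ homogeneous sources.

By passing to subsequences, we may assume that $r$ is fixed or $r\to\infty$. In the second case $\Psi_k(y/k)\to\{y-\log(1+y)\}/2$, so $k\rho_*\to x$, with $x$ as in Corollary 1.

Fixing $S$ and the other means gives $R\ge p/k$. Since artificial sources can be added, $R$ is nondecreasing in $M$, so the case $\gamma=0$ follows from the case of small positive $\gamma$. We therefore assume $\gamma>0$. From $rL\le\log\binom Mr\le rL+r$, we get $L=\{\gamma+o(1)\}a\to\infty$.

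Let $\varphi_c^s$ be the density of $\mathcal N(c,s^{-1}I_p)$, and let $\varphi_c=\varphi_c^1$. For a finitely supported distribution $G$, put
$$G^s=\int\varphi_c^s\,G(dc),\qquad D(G,s)={\rm KL}(\varphi_\theta^s\,\|\,G^s),\qquad D(G,0)=0.$$
We use the following facts.

**(F1) Splitting.** If $s_1+\dots+s_l=1$, auxiliary Gaussian noise splits the data into independent copies with the same means and noise covariances $s_i^{-1}I_p$. We call $s_i$ the precision. Multiplying a copy by $\sqrt{s_i}$ restores unit noise and keeps the configuration in the class.

**(F2) Minimax theorem** (Le Cam, 1986, Chapter 2). In our experiments, the minimax risk of randomized rules equals the supremum of the Bayes risks over finitely supported priors. This holds for squared error, and for bounded lower semicontinuous losses on compact action spaces.

**(F3) I-MMSE formula** (Guo et al., 2005). Let $\theta$ be bounded, and let $X^v\sim\varphi_\theta^v$ be independent of $W$ given $\theta$. Then $I(\theta;X^s\mid W)=\frac12\int_0^s{\rm mmse}(\theta\mid W,X^v)\,dv$.

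**(F4) Likelihood-ratio products.** Let $f_j$ be the conditional density of $Y_{j+1}$ given a filtration $\mathcal F_j$ to which the $Y_j$ are adapted. Let $g_j^\omega$ be $\mathcal F_j$-measurable densities, and let $\Pi$ be a distribution of $\omega$ determined at the start of an integer interval $J$. Successive conditioning gives, for $\kappa>0$,
$$\mathbb E\int\prod_{j\in J}\Big\{1+\kappa\frac{g_j^\omega}{f_j}(Y_{j+1})\Big\}\,\Pi(d\omega)=(1+\kappa)^{|J|}.$$

**(F5) A Gaussian integral.** Let $Y_i=\theta+Z_i$ for $i\le N$, let $\Pi=\mathcal N(c,\sigma^2I_p)$, and put $y=N\sigma^2$. Then
$$-\log\int\prod_{i\le N}\frac{\varphi_\omega}{\varphi_\theta}(Y_i)\,\Pi(d\omega)=\frac p2\log(1+y)+\frac{N\|\theta-c+\bar Z\|^2}{2(1+y)}-\frac{N\|\bar Z\|^2}2.$$
If the $Z_i$ are independent standard Gaussian vectors, independent of $(\theta,c)$, and $\mathbb E\|\theta-c\|^2\le p\sigma^2$, the expectation is at most $\frac p2\log(1+y)$.

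**Lemma 1.** *For $0\le s<s'\le1$ there is an estimator $T_{G,s,s'}(X)$, with values in the convex hull of the support of $G$, such that for every $\theta$,*
$$\mathbb E\|T_{G,s,s'}(X)-\theta\|^2\le\frac{2\{D(G,s')-D(G,s)\}}{s'-s}.$$

*Proof.* Let $m_v$ be the posterior mean under the prior $G$ at precision $v$. Verdú's (2010) identity states that
$$D(G,s)=\frac12\int_0^s\mathbb E\|m_v(X^v)-\theta\|^2dv.$$
In any dimension it follows from Girsanov's theorem: under $G$, the Brownian observation process has drift $m_v$, and its endpoint is sufficient. Generate $X^v$ by adding noise to $X$, average $\mathbb E[m_v(X^v)\mid X]$ over $v\in[s,s']$, and apply Jensen's inequality. ∎

In particular, $D(G,s)$ is nondecreasing in $s$. Also $D(G,s)\le s\|c-\theta\|^2/2+\log(1/G\{c\})$ for every atom $c$. Hence an independent target copy of precision $\delta$ aggregates any finite list of points, with weights $G$, at risk at most
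$$\min_c\big[\|c-\theta\|^2+2\delta^{-1}\log(1/G\{c\})\big].\tag{2}$$

### A.2 Proof of the Lower Bound in Theorem 1

Fix $\eta\in(0,1)$. Put $\rho=(1-\eta)\rho_*$ and $\sigma^2=\rho/(1-\rho)$. Both have order $1/k$. Draw $S$ uniformly, and draw $\theta$ and the $\mu_j$, $j\notin S$, independently from $\mathcal N(0,\sigma^2I_p)$. The Bayes rule based on $X$ alone is $\rho X$, with risk $p\rho$. We show that the sources $Y=(Y_j)$ improve this by only $o(p/k)$.

Introduce an auxiliary observation $U\sim\varphi_\theta^{\varepsilon k}$, with $\varepsilon>0$ fixed below. Given $(X,U)$, the law of $\theta$ is $\mathcal N(\xi,vI_p)$, where $1/v=1/\rho+\varepsilon k$.

Let $P_0=\mathcal N(0,(1+\sigma^2)I_p)$. For a tuple of $j$ vectors, let $\Lambda$ be the conditional density of $j$ homogeneous sources given $(X,U)$, relative to $P_0^{\otimes j}$. For $A\subseteq S$ with $|A|=j$,
$$\mathbb E\log\Lambda(Y_A)=p\Delta(j),\qquad\Delta(j)=-\tfrac12\{j\log(1-\rho)+\log(1+jv)\}.$$
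Convexity gives $\Psi_k(\rho)\le(1-\eta)\gamma$. For small $\varepsilon$, therefore,
$$\Delta(r)\le\Psi_k(\rho)+\tfrac12\log(1+\varepsilon k\rho)\le(1-\eta/2)\gamma.$$
Since $\Delta$ is convex and $\Delta(0)=0$, it follows for large $p$ that $p\Delta(j)\le jL$ for all $j\le r$.

The variable $\log\Lambda(Y_A)$ is a sum of $p$ independent terms, one for each coordinate. Up to a constant, the term for a coordinate with values $y_1,\dots,y_j$ and $\xi$ is
$$-\frac\rho2\sum_iy_i^2+\xi\sum_iy_i-\frac{j\xi^2}2+\frac{v(\sum_iy_i-j\xi)^2}{2(1+jv)}.$$
Its subexponential norm is bounded, because $\rho,v=O(1/k)$ and the Gaussian variables $y_i$, $\sqrt k\,\xi$ and $\sum_iy_i/\sqrt k$ have bounded variances. Bernstein's inequality and a union bound over $2^r$ sets give
$$\mathbb E\max_{A\subseteq S}\{\log\Lambda(Y_A)-|A|L\}=O(\sqrt{pr}+r)=o(p).$$

The density of $Y$ given $(X,U)$, relative to $P_0^{\otimes M}$, is the average of $\Lambda(Y_{S'})$ over all $r$-sets $S'$. Given $(X,U,S,Y_S)$, the mean of $\Lambda(Y_{S'})$ is $\Lambda(Y_{S'\cap S})$. The fraction of sets $S'$ containing a given $A$ is at most $\alpha^{|A|}$. Conditional Jensen therefore yields
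$$I(U;Y\mid X)\le\mathbb E\,{\rm KL}(P_{Y\mid X,U}\|P_0^{\otimes M})\le\mathbb E\log\sum_{A\subseteq S}\alpha^{|A|}\Lambda(Y_A)=o(p).$$

Given $X$, the law of $U$ is $\mathcal N(\rho X,wI_p)$ with $w=\rho+1/(\varepsilon k)=O(1/k)$. Any distribution with mean $b$ has divergence at least $\|b-\rho X\|^2/(2w)$ from this Gaussian. Since $\mathbb E[U\mid X,Y]=\mathbb E[\theta\mid X,Y]$,
$$\mathbb E\big\|\mathbb E[\theta\mid X,Y]-\rho X\big\|^2\le2w\,I(U;Y\mid X)=o(p/k).$$
The Bayes risk is thus $p\rho-o(p/k)$. Letting $\eta\downarrow0$ and recalling $R\ge p/k$ proves the lower bound. ∎

### A.3 Reduction of the Upper Bound

We start with a bound of the right order.

**Lemma 2.** *For exactly homogeneous sources, $R\le8\log(em/k)+3p/k$.*

*Proof.* Fix a finitely supported prior and $\sigma^2>R/p$. Split the data into two halves and rescale both to unit noise. Let $\theta$ now denote the rescaled target mean. The first half gives an estimator $c$ with risk at most $p\sigma^2$.

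Add one fictitious homogeneous vector to the sources of the second half, and order these $m$ vectors uniformly at random. Let $G_j$ be the conditional law of the mean of vector $j+1$, given $c$ and the earlier vectors.

Apply (F4) with $\kappa=k/m$, $g^\omega=\varphi_\omega$ and $\Pi=\mathcal N(c,\sigma^2I_p)$. The logarithm of the integral has mean at most $k$. Bound the factors of the $k$ homogeneous vectors below by $\kappa\varphi_\omega/G_j^1$, and all other factors by one. By (F5) and symmetry among the homogeneous vectors,
$$k\,\mathbb ED(G_{j_*},1)\le k\log(em/k)+\tfrac p2\log(1+k\sigma^2),$$
where $j_*+1$ is the position of the fictitious vector.

The distribution $G_{j_*}$ uses only real data. Apply Lemma 1 with $(s,s')=(0,1)$ to the second half of the target, undo the rescaling, and use (F2). Letting $\sigma^2\downarrow R/p$ gives
$$R\le4\log(em/k)+(2p/k)\log(1+kR/p).$$
Since $R\le p<\infty$ and $2\log(1+z)\le(z+3)/2$, the claim follows. ∎

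Thus $R\le Ca$ under Assumption 1. For the relaxed class with fixed $r$, this already follows from $R\le p$. The main work is the following proposition.

**Proposition 1.** *Fix $K,\varepsilon>0$, and let $B=\{\theta:\|\theta\|^2\le Ka\}$. For large $p$, every finitely supported prior on configurations with $\theta\in B$ admits a list of randomized estimators whose smallest loss has expectation at most $p\max\{1/k,\rho_*\}+\varepsilon a$. The list has size $e^{o(a)}$, uniformly over priors. For fixed $r$, this also holds for the relaxed class.*

*Proof of the upper bound, given Proposition 1.* Let $R_K$ be the minimax risk under the restriction $\theta\in B$. By (F1), (F2) and (2), the proposition gives $R_K\le p\max\{1/k,\rho_*\}+o(a)$ for every fixed $K$.

For an unrestricted configuration, split the data with precisions $\delta,\delta,\delta,1-3\delta$. The first two copies give independent estimators $c,c'$ with risks at most $Ca/\delta$. Apply a nearly minimax rule for $R_K$ to the fourth copy, centered at $c$. Aggregate its output with $c'$ by means of the third copy.

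The event $\theta-c\notin B$ has probability at most $C/(\delta K)$ and is independent of $c'$. Hence
$$R\le\frac{R_K+1}{1-3\delta}+\frac{C^2a}{\delta^2K}+\frac2\delta.$$
Let $p\to\infty$, then $K\to\infty$, and then $\delta\downarrow0$. ∎

### A.4 Proof of Proposition 1 for Fixed $m_0$

Constants may depend on $r$, $K$ and $\varepsilon\le1$. We first solve a weaker task for exactly homogeneous configurations. A rule outputs a point $c\in B$ and a source index $i$. It *succeeds* if $\|c-\theta\|^2\le(\rho_*+\varepsilon)p$ or $i\in S$. Steps 1 and 2 show that every finitely supported prior admits success probability at least $1/(Cp^3)$.

**Step 1: pivotal sources.** Order the sources uniformly at random, and let $P(\cdot\mid Y_A)$ be the conditional density of $X$ given the sources in $A$. Since $I(X;Y)\le I(X;\theta)\le Cp$, some $t\in[M/4,M/2]$ satisfies
$$\sum_{j=1}^rI(X;Y_{t+j}\mid Y_{[t+j-1]})\le Cp/M.$$
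Call $i$ *pivotal in $A$* if $P(X\mid Y_A)\ge4P(X\mid Y_{A\setminus\{i\}})$. For any two densities,
$$\int_{\{f\ge4g\}}f\le4\int(\sqrt f-\sqrt g)^2\le4\,{\rm KL}(f\|g).$$
By exchangeability, the expected number of pivotal sources in $[t+j]$ is therefore at most $Cp$ for each $1\le j\le r$.

Let $\mathbb P'$ be the law conditional on $S=\{t+1,\dots,t+r\}$. Let $W_j$ be the unordered set of the first $t+j$ observations, and let $S_j\subseteq W_j$ consist of those from $S$. For $0\le j\le r$, the event $E_j=\{|S\cap[t+j]|=j\}$ has probability at least $1/C$. Moreover, $(\theta,X,W_j,S_j)$ has the same law under $\mathbb P'$ as under $\mathbb P(\cdot\mid E_j)$.

Suppose that, for some $j\ge1$, source $t+j$ is pivotal in $[t+j]$ with $\mathbb P'$-probability at least $1/p$. By Markov's inequality, with $\mathbb P$-probability at least $1/(Cp)$ the pivotal set meets $S$ and has at most $Cp^2$ elements. A uniformly chosen pivotal index then succeeds with probability at least $1/(Cp^3)$.

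**Step 2: the remaining case.** Otherwise, $P(X\mid W_j)\le4^rP(X\mid W_0)$ for all $j\le r$, except on an event of $\mathbb P'$-probability at most $r/p$. Both densities are Gaussian mixtures over $B$, so their log-ratio is at most $C(\sqrt p\|X\|+p)$. Cauchy–Schwarz gives
$$\mathbb E'\log P(X\mid W_j)\le\mathbb E'\log P(X\mid W_0)+C\sqrt p.$$

Take all entropies under $\mathbb P'$. Conditioning on $E_j$ costs at most $\log C$ in divergence, so $h(X\mid W_j)\ge-\mathbb E'\log P(X\mid W_j)-\log C$. Also $-\mathbb E'\log P(X\mid W_0)\ge h(X\mid W_0)$. Hence
$$h(X\mid W_j)\ge h(X\mid W_0)-C\sqrt p.\tag{3}$$

To specify $S_{j+1}$ within $W_{j+1}$, first name $Y_{t+j+1}$ and then specify $S_j$. The vector $Y_{t+j+1}$ has the same joint law with $(W_j,S_j)$ as $X$ does. Therefore
$$H(S_{j+1}\mid W_{j+1})\le\log M+H(S_j\mid W_j)-I(S_j;X\mid W_j).$$
Sum over $j<r$ and use $I(S_r;X\mid W_r)\le H(S_r\mid W_r)$. This gives $\sum_{j=0}^rI(S_j;X\mid W_j)\le r\log M$.

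By exchangeability and the chain rule, $\sum_{j=0}^rh(X\mid W_j,S_j)=h(X,Y_S\mid W_0)$. Together with (3), this yields
$$rI(\theta;X\mid W_0)-I(\theta;Y_S\mid W_0,X)=k\,h(X\mid W_0)-h(X,Y_S\mid W_0)\le\gamma p+o(p).\tag{4}$$

Write $p\rho(v)={\rm mmse}(\theta\mid W_0,X^v)$ and $\rho=\rho(1)$. Combining the estimator at precision $v$ linearly with an independent observation of precision $1-v$ gives $\rho\le\rho(v)/\{1+(1-v)\rho(v)\}$. Thus $\rho<1$, and by (F3),
$$I(\theta;X\mid W_0)\ge\frac p2\int_0^1\frac{\rho\,dv}{1-(1-v)\rho}=-\frac p2\log(1-\rho).$$
By (F5), $I(\theta;Y_S\mid W_0,X)\le\frac p2\log(1+r\rho)$. So (4) implies $\Psi_k(\rho)\le\gamma+o(1)$, that is, $\rho\le\rho_*+o(1)$.

By Markov's inequality, the rule $\mathbb E'[\theta\mid W_0,X]$ succeeds with $\mathbb P$-probability at least $\mathbb P(E_0)\,\varepsilon/4$. This proves the claim about the weaker task.

**Step 3: amplification.** By (F2), one randomized rule succeeds with probability at least $p^{-4}$ at every exact configuration with $\theta\in B$. Symmetrize it over the source labels. At each such configuration, one of two alternatives holds:

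- its point is accurate with probability at least $p^{-5}$;
- each member of $S$ is output with probability at least $p^{-5}$.

Moving the sources in $S$ by squared distance at most $\epsilon_pp$ leaves these probabilities at least $p^{-10}e^{-r\epsilon_pp}$, by Cauchy–Schwarz applied to the Gaussian likelihood ratio. This covers the relaxed class. For the exact class, take $\epsilon_p=0$.

Fix $s\in(0,1)$. For independent standard Gaussian vectors $Z,Z'$ and $0\le\psi\le1$, Borell's (1982) reverse hypercontractive inequality gives
$$\mathbb E\log\mathbb E\big[\psi(\sqrt sZ+\sqrt{1-s}\,Z')\mid Z\big]\ge\frac{\log\mathbb E\psi^{1-s}(Z)}{1-s}\ge\frac{\log\mathbb E\psi(Z)}{1-s}.$$
Run the rule on $\sqrt s$ times the data plus $\sqrt{1-s}$ times fresh noise. This input has unit noise and means scaled by $\sqrt s$. Put $b_p=\sqrt p+p\sqrt{\epsilon_p}$. By the last display and Markov's inequality, with probability $1-o(1)$ each event in the applicable alternative has conditional probability at least $e^{-b_p}$ given the data. Each then occurs in one of $\lceil e^{2b_p}\rceil$ independent runs, with probability $1-o(1)$.

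Form a list from the origin, all output points divided by $\sqrt s$, and all averages of $X$ with $r$ distinct output sources. It has size $e^{o(p)}$, and its smallest loss is always at most $Ka$. With probability $1-o(1)$, it contains a point of loss at most $(\rho_*+\varepsilon)p/s$ under the first alternative, and the oracle average under the second. The oracle average has risk at most $p/k+\epsilon_pp$. Taking $s$ close to one and decreasing $\varepsilon$ completes the proof. ∎

### A.5 Proof of Proposition 1 for Growing $m_0$

We construct two estimators. The first uses a mixture fitted to a small initial block of sources. The second uses the Bayes predictor of the next source after most sources have been seen. If prediction at the target does not improve beyond the initial fit, the first has risk at most about $xa$. In the other case, the second has risk at most about $a$.

Take any sequence of priors as in the proposition. Fix a small $\eta>0$ and put $s=1-\eta$. Constants may depend on $K,\eta,\gamma$. Order the sources uniformly at random, and add independent noise to each to obtain $Y_j^s\sim\varphi_{\mu_j}^s$. Let $\mathcal F_j=\sigma(Y_i,Y_i^s:i\le j)$.

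For the analysis only, let $U=(X_1,\dots,X_u)$ be further independent draws from $\varphi_\theta$. Let $\mathcal G_j$ be generated by $\mathcal F_j$, $U$, the unpermuted configuration, and the original labels of the first $j$ sources.

Put $t_0=\lfloor\eta M\rfloor$ and $t_2=\lfloor(1-\eta)M\rfloor$. The integers $u$ and $t_1\in[(1-3\eta)M,(1-2\eta)M-1]$ are chosen in Step 2. Let $J_1=[t_0,t_1)$ and $J_2=[t_1,t_2)$, so that $\alpha|J_1|\ge(1-4\eta)r$ and $\alpha|J_2|\ge\eta r$.

The conditional density of $Y_{j+1}^s$ given $\mathcal G_j$ is $\lambda_j=(M-j)^{-1}\sum_{i>j}\varphi_{\mu_i}^s$. With $\lambda=M^{-1}\sum_{i>t_0}\varphi_{\mu_i}^s$,
$$\lambda_j\ge\lambda\quad(j\le t_0),\qquad\lambda_j\le\lambda/\eta\quad(t_0\le j\le t_2).\tag{5}$$

**Step 1: the initial mixture.** Let $\mathcal C\subset B$ be a $1$-net of $B$ with $\log|\mathcal C|\le Cp\log a$, and put $\beta=\alpha a^2$. Then $\beta t_0\asymp pa\gg\log|\mathcal C|$. Starting from the uniform distribution $\nu_0$ on $\mathcal C$, define probability distributions
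$$\nu_{j+1}\{c\}=\frac{\nu_j\{c\}}{1+\beta}\Big\{1+\beta\frac{\varphi_c^s}{\nu_j^s}(Y_{j+1}^s)\Big\},\qquad F=\frac12\delta_0+\frac1{2t_0}\sum_{j<t_0}\nu_j.$$
We claim that
$$\Gamma:=\max_{c\in\mathcal C}\int\frac{\lambda\,\varphi_c^s}{F^s+\beta\varphi_c^s}\qquad\text{satisfies}\qquad\mathbb E\Gamma\le13.\tag{6}$$

Fix $c$, and let $\zeta_j=\{\beta\varphi_c^s/(\nu_j^s+\beta\varphi_c^s)\}(Y_{j+1}^s)\in[0,1]$. From $\nu_{t_0}\{c\}\le1$ and $z/(1+z)\le\log(1+z)$, we get
$$\sum_{j<t_0}\zeta_j\le\log|\mathcal C|+\beta t_0\le2\beta t_0.$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\sum_{j<t_0}\{\frac12\mathbb E[\zeta_j\mid\mathcal G_j]-\zeta_j\}\le1$. Outside an event of probability at most $|\mathcal C|e^{-\beta t_0}$, it follows that $\sum_{j<t_0}\mathbb E[\zeta_j\mid\mathcal G_j]\le6\beta t_0$ for all $c$.

By (5) and convexity in $\nu_j^s$, this implies $\Gamma\le12$. Always $\Gamma\le1/\beta\le e^L$, so the exceptional event contributes $o(1)$. This proves (6).

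**Step 2: side information.** Let $\bar c_j=\mathbb E[\theta\mid\mathcal F_j,U]$, $V_j(u)=\mathbb E\|\theta-\bar c_j\|^2$, and $d_j=V_j(u)-V_j(u+1)$. The increments of $V_j$ sum to at most $Ka$. We can therefore choose $u\in[\sqrt r,2\sqrt r]$ with $M^{-1}\sum_{j<M}d_j=o(a)$.

The sequence $\bar c_j$ is a martingale in $B$. By Markov's inequality, we can then choose $t_1$ in its stated range with
$$d_{t_1}=o(a),\qquad\mathbb E\|\bar c_{t_1}-\bar c_{t_1-1}\|^2\le Ca/M.\tag{7}$$
Let $c_j\in\mathcal C$ be nearest to $\bar c_j$, and put $e_j=\|c_j-\theta\|^2$.

Let $\Omega_j$ be the covariance of $\theta$ given $(\mathcal F_j,U)$. Using one more observation linearly shows that
$$d_j\ge\mathbb E\,{\rm Tr}\{\Omega_j^2(I+\Omega_j)^{-1}\}\ge\mathbb E\|\Omega_j\|_{\rm op}-1.$$
For $i\le j$, we have $\|\theta-\bar c_j\|^2-\|\theta-\bar c_i\|^2\le2|\langle\theta-\bar c_j,\bar c_j-\bar c_i\rangle|$. This inner product has second moment at most $4Ka(1+d_j)$. Rounding to $\mathcal C$ changes each loss by $O(\sqrt a)$, so
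$$\mathbb E(e_j-e_i)_+\le C\sqrt{a(1+d_j)}\qquad(i\le j).\tag{8}$$

**Step 3: a lower bound on prediction error.** Define
$$G_j=\tfrac12\delta_0+\tfrac12{\rm Law}(\mu_{j+1}\mid\mathcal F_j),\qquad\ell=D(F,s).$$
We show that, for $t_0\le j<t_2$, there are $\varepsilon_j\ge0$ with
$$D(G_j,s)\ge\min\{\ell,\ L+se_j/2\}-\varepsilon_j,\qquad\mathbb E\varepsilon_j\le C(\sqrt a+d_j).\tag{9}$$

Let $X'\sim\varphi_\theta^s$ be a fresh draw, and let $P_j$ be its density given $(\mathcal F_j,U)$. Set
$$\Xi=\frac{G_j^s}{F^s+\beta\varphi_{c_j}^s}(X'),\qquad\Lambda=\frac{P_j}{\varphi_{c_j}^s}(X').$$
By (5), $G_j^s\le F^s+\mathbb E[\lambda\mid\mathcal F_j]/\eta$. Since $F$ is $\mathcal F_j$-measurable, maximizing over $c_j\in\mathcal C$ and using (6) gives
$$\mathbb E(\Xi/\Lambda)=\mathbb E\int\frac{G_j^s\,\varphi_{c_j}^s}{F^s+\beta\varphi_{c_j}^s}\le1+13/\eta.$$
Next, $\mathbb Ee_j\le V_j(u)+1$, and (F3) gives $I(\theta;X'\mid\mathcal F_j,U)\ge sV_j(u+1)/2$. Hence
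$$\mathbb E\log\Lambda=\tfrac s2\mathbb Ee_j-I(\theta;X'\mid\mathcal F_j,U)\le(1+d_j)/2.$$
The negative part of $\log\Lambda$ has mean at most $\mathbb E\Lambda^{-1}=1$. Combining these bounds gives $\mathbb E(\log\Xi)_+\le C+d_j$.

Now $\log(\varphi_\theta^s/G_j^s)(X')\ge\min\{A_1,A_2\}-\log2-\log\Xi$, where
$$A_1=\log\frac{\varphi_\theta^s}{F^s}(X'),\qquad A_2=\log\frac{\varphi_\theta^s}{\beta\varphi_{c_j}^s}(X').\tag{10}$$
Given $\mathcal G_j$, their means are $\ell$ and $L-2\log a+se_j/2$. Both are $2\sqrt{Ka}$-Lipschitz functions of the standardized noise in $X'$, because $\theta$, $c_j$ and the support of $F$ lie in $B$. Their conditional variances are thus at most $4Ka$. Taking conditional expectations proves (9).

**Step 4: an upper bound on prediction error.** Let $J\in\{J_1,J_2\}$ and $S_J=\{j\in J:j+1\in S\}$. For $\mathcal G_j$-measurable functions $\psi_j$ with $\int\varphi_\theta\psi_j^2\le Ca^2$,
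$$\sum_{j\in S_J}\psi_j(Y_{j+1})=\alpha\sum_{j\in J}\int\varphi_\theta\psi_j+o_{\mathbb P}(p).\tag{11}$$
Indeed, the martingale part has variance at most $Cra^2=o(p^2)$. The hypergeometric proportion $\mathbb P(j+1\in S\mid\mathcal G_j)$ has mean $\alpha$ and variance at most $\alpha/(\eta M)$. Replacing it by $\alpha$ costs $O(a\sqrt r)=o(p)$ in mean.

Formula (11) applies to $\psi_j=\log(\varphi_\theta/G_j^1)$. This function is at most $\log(2\varphi_\theta/\varphi_0)$, and its negative part has exponential tails because $\int\varphi_\theta e^{-\psi_j}=1$.

Take $\Pi$ and $g_j^\omega$ as in (F4), but allow them to depend on $U$. Let
$$\mathcal W=\int\prod_{j\in J}\Big\{1+\frac{\alpha g_j^\omega}{2G_j^1}(Y_{j+1})\Big\}\,\Pi(d\omega).$$
The conditional density of $Y_{j+1}$ given $\mathcal F_j$ is at most $2G_j^1$. So if $U$ were independent of the sources, (F4) would give $\mathbb E\mathcal W\le e^r$. The Donsker–Varadhan inequality therefore yields
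$$\mathbb E\log(1+e^{-r}\mathcal W)\le\log2+I(U;\mathcal F_M)\le\log2+uKa/2=o(p).$$
Keep only the factors with $j\in S_J$, drop the ones in them, and apply (11). We obtain
$$\alpha\sum_{j\in J}\{D(G_j,1)-L\}\le-\log\int\prod_{j\in S_J}\frac{g_j^\omega}{\varphi_\theta}(Y_{j+1})\,\Pi(d\omega)+o_{\mathbb P}(p).\tag{12}$$

The two estimators are
$$\widehat\theta_1=T_{F,0,s}(X),\qquad\widehat\theta_2={\rm Proj}_B\Big\{\frac1{|J_2|}\sum_{j\in J_2}T_{G_j,s,1}(X)\Big\}.$$
Neither uses $U$. Let $\mathcal T_1,\mathcal T_2\le4Ka$ be their conditional risks given $\mathcal G_M$. We bound $\mathcal T_1$ on the event $E=\{\ell\le L+se_{t_1}/2\}$ and $\mathcal T_2$ on its complement.

**Step 5: the event $E$.** Lemma 1 gives $s\mathcal T_1/2\le\ell$. By (7)–(9) and the monotonicity of $D$, on $E$,
$$\frac{s\mathcal T_1}2\le\frac1{|J_1|}\sum_{j\in J_1}D(G_j,1)+o_{\mathbb P}(a).\tag{13}$$

Put $c^\circ=u^{-1}\sum_{i\le u}T_{F,0,s}(X_i)$. Convexity and the law of large numbers give $\|c^\circ-\theta\|^2\le\mathcal T_1+o_{\mathbb P}(a)$. Apply (12) on $J_1$ with $g^\omega=\varphi_\omega$ and $\Pi=\mathcal N(c^\circ,xI_p/(\alpha|J_1|))$.

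In (F5) we then have $y=x+o_{\mathbb P}(1)$ and $N\|\bar Z\|^2=p+o_{\mathbb P}(p)$. The cross term is $O_{\mathbb P}(\sqrt p)$, since the noise in this window is independent of $(\theta,c^\circ)$. Using $2L=a\{x-\log(1+x)\}+o(a)$, we find
$$\begin{aligned}\frac1{|J_1|}\sum_{j\in J_1}D(G_j,1)&\le L+\frac{a\{\log(1+x)-x/(1+x)\}}{2(1-4\eta)}+\frac{\mathcal T_1}{2(1+x)}+o_{\mathbb P}(a)\\&\le\frac{ax^2/(1-4\eta)+\mathcal T_1}{2(1+x)}+o_{\mathbb P}(a).\end{aligned}$$
Together with (13), for $\eta<x/(1+x)$ this gives
$$\mathcal T_1\le\frac{ax^2}{(1-4\eta)(x-\eta-\eta x)}+o_{\mathbb P}(a)\qquad\text{on }E.\tag{14}$$

**Step 6: the event $E^c$.** We first show that $S'=S\cap(t_0,t_1]$ has a short description given $(\mathcal F_{t_1},U)$. For $t_0<i\le t_1$, define $c^{(i)}$ like $c_{t_1}$ but with source $i$ left out. In particular, $c^{(t_1)}=c_{t_1-1}$. *Mark* $i$ if
$$\beta\varphi_{c^{(i)}}^s(Y_i^s)\ge e^{-\eta^2a}F^s(Y_i^s).$$
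By (5) and (6), source $t_1$ is marked with probability at most $C\beta e^{\eta^2a}$. The positions in $(t_0,t_1]$ are exchangeable. Hence at most $re^{2\eta^2a}$ sources are marked, with probability $1-o(1)$.

Condition now on $t_1\in S$, an event of probability $\alpha$. By (7), the conditional mean of $\|\bar c_{t_1}-\bar c_{t_1-1}\|^2$ is at most $Ca/r$. So $e_{t_1-1}=e_{t_1}+o_{\mathbb P}(a)$. The mean and variance bounds following (10) then give
$$\log\frac{\beta\varphi^s_{c_{t_1-1}}}{F^s}(Y_{t_1}^s)=\ell-L-\frac{se_{t_1}}2+o_{\mathbb P}(a).$$
Thus $\mathbb P(E^c,\ t_1\text{ unmarked}\mid t_1\in S)\to0$. The event $E^c$ is invariant under permutations of $(t_0,t_1]$. Therefore, on $E^c$, only $o_{\mathbb P}(r)$ members of $S'$ are unmarked.

Let $\Pi$ be the law of a random set $\omega\subseteq(t_0,t_1]$ that includes each marked index with probability $e^{-2\eta^2a}$ and each unmarked index with probability $\alpha$, independently. With probability $1-o(1)$, these probabilities sum to at most $2r$. Consequently, on $E^c$,
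$$-\log\Pi\{S'\}\le2\eta^2ar+L\,o_{\mathbb P}(r)+O_{\mathbb P}(r)=2\eta^2p+o_{\mathbb P}(p).$$

Let $b_\omega$ be the projection onto $B$ of the average of the $Y_i$, $i\in\omega$, with $b_\varnothing=0$. Then $\|b_{S'}-\theta\|^2\le a/(1-4\eta)+o_{\mathbb P}(a)$.

Write $\bar D(v)$ and $\bar e$ for the averages of $D(G_j,v)$ and $e_j$ over $J_2$. Apply (12) on $J_2$ with $g^\omega=\varphi_{b_\omega}$, keep only $\omega=S'$, and use (11). On $E^c$,
$$\bar D(1)-L\le\frac a{2(1-4\eta)}+2\eta a+o_{\mathbb P}(a).\tag{15}$$

A second application of (11) and (12), with $g_j=\varphi_{c_j}$, gives $\bar D(1)-L\le\bar e/2+o_{\mathbb P}(a)$. On $E^c$, (8) and (9) give $\bar D(s)-L\ge s\bar e/2-o_{\mathbb P}(a)$. Therefore
$$\bar D(1)-\bar D(s)\le\eta\{\bar D(1)-L\}+o_{\mathbb P}(a).$$
Lemma 1 and (15) now yield
$$\mathcal T_2\le\frac2\eta\{\bar D(1)-\bar D(s)\}\le\frac a{1-4\eta}+4\eta a+o_{\mathbb P}(a)\qquad\text{on }E^c.\tag{16}$$

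The smaller of the two losses has expectation at most $\mathbb E\min\{\mathcal T_1,\mathcal T_2\}$. By (14), (16) and boundedness, this is at most $(\max\{1,x\}+\varepsilon/2)a$ when $\eta$ is small and $p$ is large. Since $p\max\{1/k,\rho_*\}\sim a\max\{1,x\}$, this proves Proposition 1 and completes the proof of Theorem 1. ∎

### A.6 Proofs of the Corollaries

Corollary 1 follows from $\gamma_k=\Psi_k(1/k)$ for fixed $k$, and from $k\rho_*\to x$ for growing $k$.

For Corollary 2, split the data with precisions $1/(1+\delta)$ and $\delta/(1+\delta)$. For each $b=1,\dots,p$, apply to the first copy a rule within one of minimax for $r_b=\min\{\lceil p/b\rceil,M\}$ homogeneous sources. Aggregate these rules by (2), with weights proportional to $b^{-2}$.

For $b=\lceil p/r\rceil$, we have $r/(1+r/p)\le r_b\le r$. The corresponding rule is therefore valid on $\Theta$. The sequence $r_b$ satisfies Assumption 1 with the same $\gamma$, and by Theorem 1 its minimax risk is $\{1+o(1)\}R$. Aggregation costs $O(\log b)=o(R)$. ∎

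### A.7 Proof of Theorem 2

*Upper bound.* By (1), each step has squared length at most $(p-1)\tau v$. The same step decreases $v$ by $\tau\{2v-\tau(1+v)\}\ge\tau v$. The squared step lengths therefore sum to at most $p$. Cauchy–Schwarz gives $\|\widehat\theta_{\rm seq}-X\|^2\le(m-1)p$, so the risk is at most $2mp$.

*Lower bound.* Let $\theta=0$, and give the $N=m-k$ heterogeneous sources a common mean $b$ with $\|b\|^2=32N(p-1)$. The largest squared noise norm is $O_{\mathbb P}(p+\log m)$. Hence, with probability $1-o(1)$, all $m$ noise vectors have norm at most $\|b\|/(512k)$. We work on this event.

The algorithm uses the homogeneous sources first. Each update leaves $v$ between $v/(1+v)$ and its previous value, so $1/k\le v\le1$ after these updates. From then on, the estimate is $wb$ plus a convex combination of noise vectors. The weight $w$ starts at zero and increases by $\tau(1-w)$ at each step.

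Suppose that $w\le1/2$ throughout. At every remaining step, $\|b\|^2/8\le\|Y-\widehat\theta\|^2\le2\|b\|^2$, so (1) gives
$$\frac v{64N}\le\tau\le\frac1{4N}.$$
Each step multiplies $v$ by at least $1-2\tau$, so $v\ge1/(2k)$ throughout. Summing the $N$ increments shows that the final weight is at least $1/(256k)$. This conclusion also holds if $w$ ever exceeds $1/2$, since $w$ is nondecreasing.

Therefore $\|\widehat\theta_{\rm seq}\|\ge\|b\|/(512k)$ with probability $1-o(1)$, and the risk is at least a constant multiple of $mp/k^2$. Returning to the original scale divides both bounds by $n$. ∎
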